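# When Can Surrogate Policy Sets Repair the Primal-Dual Method for Constrained Multi-Agent Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The consensus-based primal-dual method of Cui, Jia and Guan needs the Lagrangian to have a unique minimizer for every multiplier. To secure this, they restrict each agent to a strictly convex surrogate set of policies. We ask when any convex restriction can achieve this for almost all costs. Under a mild influence condition, it can be done with arbitrarily little restriction if and only if the transition kernel is additive across agents and every agent has at least $m+2$ actions, where $m$ is the number of constraints. The surrogate must be a product over states: strictly convex surrogates create a duality gap even where none existed. With equal action counts and enough states, almost every kernel has a duality gap on every surrogate, whatever its shape or size. For agents that interact through pairwise collisions, however, small balls remove the gap. They give unique minimizers for almost all costs exactly when there are at least $m+r+1$ actions, where $r$ is the size of the largest interacting group.**

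***Index Terms*—Reinforcement learning, Multi-agent, Primal-dual, Duality gap, Constrained Markov decision process.**

## I. Introduction

Constrained Markov decision processes (CMDPs) describe control problems in which one long-run cost is minimized while others stay within budgets [2]. In the multi-agent version, each agent randomizes independently and pays local costs, and the budgets apply to the whole system. When the model is unknown, a common approach is to update the policies on a fast time scale and the Lagrange multipliers on a slow one [3], [4].

Cui, Jia and Guan [1] give a decentralized algorithm of this kind. Their Assumption 6 requires one limiting policy for each multiplier, with a constraint value that is continuous in the multiplier. They observe that this fails for tabular policies, which then oscillate. In Section V-C they propose to replace each local policy set by a convex subset whose boundary points are all extreme, and they state that this restores the assumption. Their Remark 2 leaves the construction for several constraints as a difficulty.

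The proposal is attractive because it changes only a local projection. It raises a question that, to our knowledge, has not been studied: *for which dynamics, and for how many constraints, does a working surrogate exist?*

This article makes three contributions. First, we show that the proposed surrogates create duality gaps, so the statement in [1] is false in general. For almost every kernel with enough states, no other shape avoids a gap. Second, we determine exactly when a surrogate can work with arbitrarily little restriction. In that case we give an explicit one, on which the primal-dual recursion converges to a feasible, nearly optimal policy. Third, we show that surrogates can remove an existing duality gap in collision models, and we find the exact number of actions required.

## II. Literature Review

A single-agent CMDP is a linear program in the occupation measure and has no duality gap [2]. Its Lagrangian minimizer need not be unique. The usual remedy is to regularize the objective, which yields last-iterate guarantees [5]–[7]. A surrogate instead leaves the objective unchanged.

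For stationary product policies, strong duality can fail. Alatur *et al.* [8] give a one-state example whose costs depend on the joint action. Chen, Zhou and Huang [9] trace the failure to a nonconvex constraint on the occupation measure. These are the closest results to ours. They show that gaps exist, whereas we characterize the kernels that have gaps under local costs and determine when convex restrictions can remove them. Strong duality for history-dependent policies is studied in [10]. Recent distributed algorithms assume separable dynamics [11] or guarantee stationarity and feasibility of a mixture of policies [12].

Additive transitions are a classical sufficient condition in stochastic games [13], [14]. Here they are also necessary. Convex policy classes that are products over states give benign single-agent landscapes [15]. A related necessity result for product structure concerns uncertainty sets in robust dynamic programming [16]. For collisions, we borrow the rank-deficiency and generic-cost arguments used for Burer–Monteiro factorizations [17], [18]. See also the hidden convexity results in [19].

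## III. Problem Formulation

There are $N\ge2$ agents, a state set $\mathcal S$ of size $n\ge2$, and finite action sets $\mathcal A^i$ with at least two elements. Let $\Delta^i$ be the simplex over $\mathcal A^i$, let $T^i$ be its space of zero-sum directions, and put $\Delta=\prod_i\Delta^i$. The letter $u$ denotes uniform distributions.

Agent $i$ chooses $\theta^i\in\Theta^i=(\Delta^i)^{\mathcal S}$, and $\Theta=\prod_i\Theta^i$. We call $\theta^i_s$ a *block* and write $\theta_s=(\theta^i_s)_i\in\Delta$. For $z\in\Delta$, let
$$P(s,z)=\sum_a\Big(\prod_i z^i(a^i)\Big)P(\cdot|s,a).$$
The matrix $P_\theta$ has rows $P(s,\theta_s)$. The kernel is *additive* if $P(s'|s,a)=\sum_iP^i(s'|s,a^i)$ for some real functions $P^i$.

**Assumption 1.** *$P_\theta$ is irreducible for every $\theta\in\Theta$.*

This assumption holds throughout. The stationary distribution $d_\theta$ is then positive and rational in $\theta$.

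Costs are averages of local costs $c^i(s,a^i)$, as in [1]. The expected cost $c(s,z)$ is therefore an arbitrary affine function of $z\in\Delta$ at each state. We identify a cost with this family of affine functions and denote the space of costs by $\mathcal C$. Put
$$J_c(\theta)=\sum_s d_\theta(s)c(s,\theta_s).$$
A *problem* is a tuple $(c,g_1,\dots,g_m)\in\mathcal C^{m+1}$ with $m\geq1$. Budgets are absorbed into the $g_l$, and $G=(J_{g_1},\dots,J_{g_m})$.

A *surrogate* is a set $K=\prod_iK^i$, where each $K^i\subset\Theta^i$ is compact and convex and has nonempty interior in $\Theta^i$. It is *rectangular* if $K^i=\prod_sK^i_s$ for every $i$. In that case we write $K_s=\prod_iK^i_s$. A convex set is *strictly convex* if all its relative boundary points are extreme. The restricted problem is
$$J^*_K=\min\{J_c(\theta):\theta\in K,\ G(\theta)\le0\},\tag{1}$$
with Lagrangian and dual function
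$$L(\theta,\lambda)=J_c(\theta)+\lambda\cdot G(\theta),\qquad D_K(\lambda)=\min_{\theta\in K}L(\theta,\lambda).$$

**Definition 1.** *$K$ is $m$-admissible if, for Lebesgue-almost every problem, $L(\cdot,\lambda)$ has a unique minimizer on $K$ for every $\lambda\ge0$. $K$ has a gap with $m$ constraints if some problem that is strictly feasible on $K$ satisfies $J_K^*>\max_{\lambda\ge0}D_K(\lambda)$.*

A unique minimizer is continuous in $\lambda$ by compactness. Admissibility is thus Assumption 6 as used in [1, Sec. V-C], required only for almost all costs. Restricting $\lambda$ to $[0,\lambda_{\max}]^m$ gives the same notion, since $c$ can be rescaled.

Some results use the following influence condition.

**Assumption 2.** *For every agent $i$ and states $s_0\ne s_1$, there are at most finitely many $\theta^i$ for which $d_\theta(s_1)/d_\theta(s_0)$ is constant in the other agents' policies $\theta^{-i}$.*

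It holds for almost every additive kernel, and for almost every kernel when the action sets have equal size (Lemma 7).

## IV. Main Results

### A. Surrogates of any size

A gap rules out admissibility (Lemma 1). The first theorem gives three sources of gaps.

**Theorem 1.** *A surrogate $K$ has a gap with one constraint in each of the following cases.*

*(a) Some $K^i$ is strictly convex, and for every $\theta^i\in K^i$ the matrix $P_\theta$ is not constant in $\theta^{-i}$.*

*(b) Assumption 2 holds and $K$ is not rectangular.*

*(c) Every agent has $A$ actions, $n>(A-1)(A+N-3)$, and $P$ lies outside a null set that does not depend on $K$.*

Part (a) applies to the construction in [1]. The bound in (c) is linear in $N$, while the number of global states typically grows exponentially.

### B. Surrogates close to the full policy set

Closeness is measured in the Hausdorff distance.

**Theorem 2.** *Under Assumption 2, there are $m$-admissible surrogates arbitrarily close to $\Theta$ if and only if*
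$$P\text{ is additive}\quad\text{and}\quad m\le\min_i|\mathcal A^i|-2.\tag{2}$$
*If (2) holds and $K$ is rectangular with strictly convex factors $K^i_s$, then for almost every problem $L(\cdot,\lambda)$ has exactly one stationary point on $K$ for every $\lambda$. This last statement does not need Assumption 2.*

One such surrogate, which uses no knowledge of the model, is $K_\varepsilon$ with factors
$$\Big\{z\in\Delta^i:\ \prod_a z(a)\ge(\varepsilon/|\mathcal A^i|)^{|\mathcal A^i|}\Big\},\qquad0<\varepsilon<1.$$
These are strictly convex because $\sum_a\log z(a)$ is strictly concave. Moreover, $K_\varepsilon$ contains $(1-\varepsilon)\Theta+\varepsilon u$.

**Corollary 1.** *Every strictly feasible problem on $\Theta$ has zero duality gap if and only if $P$ is additive.*

### C. Collision kernels

Suppose all agents share the action set $\{1,\dots,A\}$ and
$$P(\cdot|s,a)=\sum_iP^i(\cdot|s,a^i)+\sum_{i<j}\mathbf 1\{a^i=a^j\}B^{ij}_s.\tag{3}$$
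For example, the actions may be radio channels. The *collision graph* at $s$ joins $i$ and $j$ when $B_s^{ij}\ne0$. Let $r$ be the largest number of agents in a connected component of any of these graphs.

**Theorem 3.** *Let $P$ have the form (3). Let $K$ be rectangular, with each factor a Euclidean ball of radius $\rho$ about $u$. Then $K$ is $m$-admissible if and only if*
$$A\ge m+r+1.\tag{4}$$
*If (4) holds, then for almost every problem $L(\cdot,\lambda)$ has exactly one local minimizer on $K$ for every $\lambda$. If (4) fails, $r\ge2$ and $A\ge3$, then $K$ has a gap with $m$ constraints.*

For $r\ge2$, the full set $\Theta$ has a gap by Corollary 1, and under (4) the balls remove it. They do so by excluding a substantial part of the policy set.

### D. Convergence to a feasible policy

Let $\Gamma$ denote Euclidean projection and let $\Lambda=[0,\lambda_{\max}]^m$. Consider
$$\begin{aligned}\theta_{t+1}&=\Gamma_K[\theta_t-\beta_t(\nabla_\theta L(\theta_t,\lambda_t)+e_t)],\\ \lambda_{t+1}&=\Gamma_\Lambda[\lambda_t+\gamma_t(G(\theta_t)+\zeta_t)].\end{aligned}\tag{5}$$
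Assume $\sum\beta_t=\sum\gamma_t=\infty$, $\beta_t\to0$, $\gamma_t/\beta_t\to0$ and $\zeta_t\to0$. Assume also that $e_t$ is bounded and that, for every $H>0$,
$$\lim_{t\to\infty}\max\Big\{\Big\|\sum_{j=t}^{t'}\beta_je_j\Big\|:\ \sum_{j=t}^{t'}\beta_j\le H\Big\}=0.\tag{6}$$
This is the form in which [1] analyzes its algorithms with an exact critic. We take the error conditions as hypotheses and do not rederive them from the critic and consensus steps.

**Theorem 4.** *Let $K=K_\varepsilon$. Suppose the problem is strictly feasible on $K$, $\Lambda$ contains a dual solution, and $L(\cdot,\lambda)$ has exactly one stationary point on $K$ for every $\lambda\in\Lambda$. Then $\theta_t$ converges to the unique solution $\theta^*$ of (1), and*
$$G(\theta^*)\le0,\qquad J_c(\theta^*)\le J^*_\Theta+C(1+m\lambda_{\max})\varepsilon,$$
*where $C$ depends only on the kernel and the costs.*

Under (2), the uniqueness hypothesis holds for almost every problem. Proposition 2 obtains it for every problem with an additive kernel by adding one virtual action per agent.

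## V. Theoretical Analysis

### A. Preliminaries

**Lemma 1.** *Consider a problem that is strictly feasible on $K$.*

*(a) If $L(\cdot,\lambda^*)$ has a unique minimizer $\theta^*$ at a dual solution $\lambda^*$, then $\theta^*$ is the unique solution of (1) and the gap is zero.*

*(b) A positive gap persists for all nearby problems on all surrogates $K'\subset K$ close enough to $K$.*

*Consequently, a surrogate with a gap with $m$ constraints is not $m'$-admissible for any $m'\ge m$.*

*Proof.* If $G(\bar\theta)\le-\sigma\mathbf 1$ with $\sigma>0$, then $D_K(\lambda)\le J_c(\bar\theta)-\sigma\|\lambda\|_1$ for $\lambda\geq0$. Dual solutions therefore exist and stay bounded under the perturbations in (b).

(a) By Danskin's theorem, $\nabla D_K(\lambda^*)=G(\theta^*)$. Optimality of $\lambda^*$ gives $G(\theta^*)\le0$ and $\lambda^*\cdot G(\theta^*)=0$. Thus $J_c(\theta^*)=D_K(\lambda^*)$. Any solution of (1) then minimizes $L(\cdot,\lambda^*)$ and equals $\theta^*$.

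(b) The bound on the multipliers makes the dual value continuous in the problem and in $K'$. The primal value is lower semicontinuous in the problem by compactness, and it cannot decrease when $K$ shrinks.

For the last claim, append constraints $g_l\equiv-1$ and combine (a) with (b). □

Stationarity of $d_\theta$ gives, for every $v\in\mathbb R^{\mathcal S}$,
$$J_c(\theta)=\sum_sd_\theta(s)\big[c(s,\theta_s)+P(s,\theta_s)\cdot v-v(s)\big].\tag{7}$$
The *bias* of $\theta$ is the vector $v$, unique up to a constant, for which every bracket equals $J_c(\theta)$. For this $v$, put $Q_s(z)=c(s,z)+P(s,z)\cdot v$. Then (7) gives the standard identity
$$J_c(\theta')-J_c(\theta)=\sum_sd_{\theta'}(s)[Q_s(\theta'_s)-Q_s(\theta_s)].\tag{8}$$

**Lemma 2.** *Let $K$ be rectangular. If $\theta$ is a stationary point, local minimizer or global minimizer of $J_c$ on $K$, then each $\theta_s$ has the same property for $Q_s$ on $K_s$. If each $\theta_s$ minimizes $Q_s$, the set of global minimizers of $J_c$ is $\prod_s\arg\min_{K_s}Q_s$.*

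*Proof.* For the first claim, vary one state at a time in (8). For the second, every term in (8) is nonnegative and $d_{\theta'}>0$. □

Call $F\subset K$ *exposed* if it is the zero set of some $J_h$ that is nonnegative on $K$. If $h(s,\theta_s)\ge0$ on $K$ for all $s$, the common zero set of these affine functions is exposed. All our gaps come from the next lemma.

**Lemma 3.** *Let $F$ be exposed and let $G<0$ somewhere on $K$. Suppose there are a cost $c_0$ and policies $\theta_\pm\in F$ such that $0$ lies on the segment $[G(\theta_-),G(\theta_+)]$ and*
$$b:=\max_\pm J_{c_0}(\theta_\pm)<J_{c_0}(\theta)\quad\text{for all }\theta\in F\text{ with }G(\theta)=0.$$
*Then $K$ has a gap with $m$ constraints.*

*Proof.* Let $h$ expose $F$ and put $c=c_0+R(h-\sum_lg_l)$. On the feasible set, $J_h-\sum_lG_l$ is nonnegative and vanishes only on $F\cap\{G=0\}$. It is therefore bounded away from zero on the compact set of feasible policies with $J_{c_0}\le b$. Hence $J^*_K>b$ for large $R$.

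Now average $L(\theta_\pm,\lambda)$ with the weights that cancel $G$. This gives $D_K(\lambda)\le b$ for every $\lambda$. □

### B. Proof of Theorem 1

A nonrectangular set forces an agent to trade one state against another. The other agents control the relative frequency of these states, and this makes the problem nonconvex.

Fix $i$ and write $y=\theta^i$ and $x=\theta^{-i}$. For states $s_0\ne s_1$, let $\tau(x,y)=d_\theta(s_1)/d_\theta(s_0)$. Since $\tau$ is rational, it is constant in $x$ on $K^{-i}$ only if it is constant on $\Theta^{-i}$.

**Lemma 4.** *Let $Y\subset K^i$ be compact and convex, with $F=K^{-i}\times Y$ exposed. Let $U$ and $V$ be affine functions of $y_{s_0}$ and $y_{s_1}$, respectively, and put*
$$\varphi(w)=\min\{U(y):y\in Y,\ V(y)=w\}.$$
*Suppose $\varphi$ has a nonzero derivative at an interior point $w_0$ of its domain, the minimum there is attained at $y^0$, and $\tau(\cdot,y^0)$ is not constant. Then $K$ has a gap with one constraint.*

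*Proof.* Choose $x_\pm\in K^{-i}$ and $\tau_0$ with
$$\tau(x_+,y^0)<\tau_0<\tau(x_-,y^0).$$
Subtract constants so that $U(y^0)=V(y^0)=0$. Multiply $V$ by a nonzero number so that $\varphi'(0)=-\tau_0$. Choose costs with
$$J_{c_0}=d_\theta(s_0)U+d_\theta(s_1)V=d_\theta(s_0)(U+\tau V),\qquad G=d_\theta(s_1)V.$$
On $F\cap\{G=0\}$ we have $U\ge\varphi(0)=0$, so $J_{c_0}\ge0$.

For small $\delta>0$, take $y_\pm\in Y$ with $V(y_\pm)=\pm\delta$ and $U(y_\pm)=\varphi(\pm\delta)$. Then
$$U(y_\pm)+\tau(x_\pm,y^0)V(y_\pm)=\pm\delta\big(\tau(x_\pm,y^0)-\tau_0\big)+o(\delta)<0.$$
Fix such a $\delta$ and put $y'_\pm=y^0+\eta(y_\pm-y^0)$. At $\theta_\pm=(x_\pm,y'_\pm)$,
$$U+\tau V=\eta\big[U(y_\pm)+\tau(x_\pm,y'_\pm)V(y_\pm)\big].$$
This is negative for small $\eta>0$ by continuity of $\tau$. Since $G(\theta_\pm)$ have opposite signs, Lemma 3 applies. □

The function $\varphi$ is convex and lower semicontinuous on a compact interval. It is therefore continuous, and differentiable outside a countable set.

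*Proof of Theorem 1(a).* Take $Y=K^i$, any $s_0$, and any nonconstant $U$. By strict convexity, $U$ has a unique minimizer $y^*$.

Suppose $d_{(x,y^*)}$ were constant in $x$. Varying $x_s$ alone in $d=dP_{(x,y^*)}$ would show that row $s$ is constant, for each $s$. This contradicts the hypothesis. So $\tau(\cdot,y^*)$ is nonconstant for some $s_1$, and the same holds for all $y$ near $y^*$.

Take any nonconstant $V$. The only minimizer of $\varphi$ is $w^*=V(y^*)$, so $\varphi'\neq0$ at every other interior point of differentiability. As such points $w_0$ tend to $w^*$, the corresponding $y^0$ tend to $y^*$, by continuity of $\varphi$ and uniqueness of $y^*$. Lemma 4 applies. □

*Proof of Theorem 1(b).* Suppose $K^i$ is not the product of its projections. The two sets have different support functions, so there are linear functions $U_s(y_s)$, $s\in\mathcal S$, with no common minimizer on $K^i$.

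Let $\mathcal S_0$ be a minimal set of states whose functions have no common minimizer, and pick distinct $s_0,s_1\in\mathcal S_0$. Let $Y$ be the set of common minimizers of the $U_s$ with $s\in\mathcal S_0\setminus\{s_0,s_1\}$. The functions $U_s-\min_{K^i} U_s$ for these states expose $K^{-i}\times Y$.

Put $U=U_{s_0}$ and $V=U_{s_1}$. By minimality, each attains its minimum over $K^i$ on $Y$, but never at the same point. Thus $\varphi$ is not minimal at the left endpoint of its domain, and $\varphi'<0$ at infinitely many points $w_0$. These give infinitely many distinct $y^0$. By Assumption 2, one of them satisfies the hypotheses of Lemma 4. □

For rectangular sets, the obstruction is a bilinear interaction of rank one.

**Lemma 5.** *Let $F$ be an exposed set on which two blocks $(\theta^i_s,\theta^j_s)$ range over a product $X\times Y$ of convex sets, with all other blocks fixed. Let $\ell$ and $\ell'$ be affine and nonconstant on $X$ and $Y$, respectively. If*
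$$P(s,\theta_s)\cdot v+\ell(\theta^i_s)\ell'(\theta^j_s)$$
*is affine on $F$ for some $v$, then $K$ has a gap with one constraint.*

*Proof.* Shift $\ell$ and $\ell'$ so that each takes both signs. This changes their product by an affine function. Choose $c_0$ so that, on $F$, the bracket in (7) equals $-\ell\ell'$ at $s$ and vanishes elsewhere. Put $G=d_\theta(s)\ell$.

Then $J_{c_0}=0$ on $F\cap\{G=0\}$. It is negative where $\ell$ and $\ell'$ are both positive, and also where both are negative. Apply Lemma 3. □

*Proof of Theorem 1(c).* Take $P$ satisfying both parts of Lemma 7. By (b), we may assume that $K$ is rectangular. Fix every block except $\theta^1_s$ and $\theta^2_s$ at an exposed point of its factor. By Lemma 7(b), some $v$ makes the bilinear part of $P(s,\theta_s)\cdot v$ have rank one. Apply Lemma 5. □

**Remark 1.** Suppose the agents have independent local dynamics, and at least two agents' actions affect their own transitions. Then Theorem 1(a) covers strictly convex surrogates. Lemma 5, with $v$ a product of functions of two local states, covers all rectangular ones. Convergence for a particular cost, as observed in [1, Case 1], remains possible.

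### C. Proof of Theorem 2

We first show that almost all $m$-parameter families of costs avoid any degeneracy of codimension $m+1$. Let $\mathcal Q=\prod_{i,s}T^i$, so that $\dim\mathcal C=\dim\mathcal Q+n$. For a cost and a policy, let $q\in\mathcal Q$ collect the gradients $q_s=\nabla Q_s(u)$.

**Lemma 6.** *Let $K$ be rectangular. Let $Z\subset\mathcal Q$ be a finite union of polynomial images of Euclidean spaces of dimension at most $\dim\mathcal Q-m-1$. For almost every problem, every $\lambda\in\mathbb R^m$ and every global minimizer of $L(\cdot,\lambda)$ on $K$, we have $q\notin Z$.*

*Proof.* Suppose a cost $c'$ has a minimizer with value $\eta$, bias $v$ and gradients $q\in Z$. Normalize one coordinate of $v$ to zero.

The triple $(q,v,\eta)$ determines $c'$. Indeed, the linear part of $c'(s,\cdot)$ is $q_s$ minus the gradient of $P(s,\cdot)\cdot v$ at $u$. By Lemma 2, its constant term is determined by
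$$\min_{K_s}Q_s=\eta+v(s).$$
Both depend in a Lipschitz way on $(q,v,\eta)$. Such costs $c'$ therefore lie in finitely many locally Lipschitz images of spaces of dimension at most
$$(\dim\mathcal Q-m-1)+n=\dim\mathcal C-m-1.$$
Every exceptional problem has the form $(c'-\sum_l\lambda_lg_l,\,g)$. Adding $\lambda$ and $g$ as parameters gives at most $(m+1)\dim\mathcal C-1$ parameters. The image in $\mathcal C^{m+1}$ is null. □

**Proposition 1.** *For any kernel, a rectangular surrogate is not $m$-admissible if $m\ge|\mathcal A^i|-1$ for some $i$.*

*Proof.* Put $k=|\mathcal A^i|-1$. Fix a state $s$ and an interior point $\bar z$ of $K^i_s$. Choose
$$G_l=d_\theta(s)\big(\theta^i_s(l)-\bar z(l)\big)\quad(l\le k),\qquad c=-\sum_{l\le k}g_l,$$
and $g_l\equiv-1$ for $l>k$.

On the feasible set, $J_c\ge0$, with equality only if $\theta^i_s=\bar z$. By compactness, $J_c\ge\eta>0$ for all feasible policies with $\theta^i_s$ on the boundary of $K^i_s$. Some strictly feasible policy has $J_c<\eta/2$. Hence all nearby problems are strictly feasible, and all their solutions have $\theta^i_s$ in the interior.

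Suppose one of these problems had a unique Lagrangian minimizer at a dual solution. By Lemma 1, its block $\theta^i_s$ would be interior. The function $Q_s$ is affine in that block and is minimized there, so it is constant in that block. Lemma 2 then gives further minimizers, a contradiction. □

*Proof of Theorem 2.* Assume (2), and let $K$ be rectangular with strictly convex factors. Additivity makes each $Q_s$ affine. By Lemma 2, every stationary point of $L(\cdot,\lambda)$ is a global minimizer. Apply Lemma 6 to
$$Z=\{q:\ q^i_s=0\text{ for some }i,s\},$$
which is a union of subspaces of codimension $|\mathcal A^i|-1\ge m+1$. A nonzero linear function has a unique minimizer on a strictly convex set. Lemma 2 therefore gives uniqueness. The sets $K_\varepsilon$ provide admissible surrogates arbitrarily close to $\Theta$.

Conversely, suppose $P$ is not additive. Then there are a state $s$, two agents, two actions for each, and fixed actions for the others, such that the mixed second difference of $P(\cdot|s,\cdot)$ is nonzero. Let the two blocks range over the corresponding edges of their simplices. Fix all other blocks at vertices, using the chosen actions at $s$. This is an exposed subset of $\Theta$.

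If $\ell$ and $\ell'$ are the two edge coordinates, a suitable $v$ makes $P(s,\theta_s)\cdot v+\ell\ell'$ affine. By Lemma 5, $\Theta$ has a gap with one constraint. By Lemma 1, no surrogate close enough to $\Theta$ is admissible.

Finally, every admissible surrogate is rectangular by Theorem 1(b). Proposition 1 then gives the bound on $m$. □

*Proof of Corollary 1.* The gap for nonadditive kernels was just constructed, without Assumption 2. For an additive kernel, replacing a correlated stationary policy by the product of its marginals changes neither the transition matrix nor the costs. The problem is then an ordinary CMDP, and linear programming duality applies [2]. □

### D. Proof of Theorem 3

Put $k=A-1$, identify the common space $T^i$ isometrically with $\mathbb R^k$, and write $\theta^i_s=u+x_i$. The probability that $i$ and $j$ collide is $1/A+x_i\cdot x_j$. Thus
$$Q_s=\text{const}+\sum_iq^i_s\cdot x_i+\sum_{i<j}w_{ij}\,x_i\cdot x_j,\qquad w_{ij}=B_s^{ij}\cdot v.$$
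For a set $I$ of agents, let $X$ have rows $x_i$, $i\in I$. Let $W$ be the symmetric matrix $(w_{ij})_{i,j\in I}$ with zero diagonal.

*Sufficiency.* Assume (4), and let $\theta$ be a local minimizer of $L(\cdot,\lambda)$. The function $Q_s$ splits over the components $I$ of the collision graph. By Lemma 2, $X$ locally minimizes the part $f$ that belongs to $I$.

The gradients of the active ball constraints are linearly independent. Hence there are multipliers $\mu_i\ge0$ with $\mu_i(\rho^2-|x_i|^2)=0$ and
$$MX=-(q^i_s)_{i\in I},\qquad M=W+\operatorname{diag}\mu.\tag{9}$$
Since $|I|\le r<k$, some unit vector $z$ is orthogonal to all rows of $X$. For every $\xi\in\mathbb R^I$, the direction $\xi z^\top$ is tangent to all active constraints. The second-order necessary condition gives $\xi^\top M\xi\ge0$. For any $X'$ with rows in the balls, it follows that
$$f(X')-f(X)=\tfrac12\operatorname{tr}\big((X'-X)^\top M(X'-X)\big)+\tfrac12\sum_i\mu_i(\rho^2-|x'_i|^2)\ge0.\tag{10}$$
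By Lemma 2, $\theta$ is a global minimizer.

Let $Z$ consist of those $q$ for which $(q^i_s)_{i\in I}$ is linearly dependent for some state $s$ and component $I$. Writing one vector as a combination of the others saves $k-|I|+1\ge m+1$ parameters. By Lemma 6, for almost every problem the right side of (9) has full row rank. Then $M$ is positive definite, and (10) and Lemma 2 give uniqueness.

*Necessity.* Suppose (4) fails. If $r=1$ or $A=2$, Proposition 1 applies. Otherwise put $r'=\min(r,k)\ge2$. Choose a state $s$ and a connected set of $r'$ agents, labeled $I=\{1,\dots,r'\}$. Choose $v$ so that $w_{ij}\ne0$ on every edge.

We claim that for some $\mu>0$, the matrix $M=W+\operatorname{diag}\mu$ is positive semidefinite and its kernel is spanned by a vector $\xi$ with no zero entry. Write
$$M=\begin{pmatrix}\mu_1&w^\top\\w&M'\end{pmatrix},\qquad w\neq0.$$
For large $\mu_2,\dots,\mu_{r'}$, the matrix $M'$ is positive definite. Setting $\mu_1=w^\top M'^{-1}w>0$ makes $M$ positive semidefinite, with kernel spanned by $\xi=(1,-M'^{-1}w)$.

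The Neumann series expresses $\xi_j$ as a power series in $1/\mu_2,\dots,1/\mu_{r'}$. Its terms correspond to walks from $1$ to $j$ that do not return to $1$. A shortest path has no chords, so its monomial arises from no other walk. Each $\xi_j$ is therefore a nonzero series, and a generic choice of large $\mu_2,\dots,\mu_{r'}$ proves the claim.

Normalize $|\xi|=1$, and let $\hat\xi\in\mathbb R^k$ be $\xi$ padded with zeros. Let $X^0$ have rows $\rho\mathbf e_1,\dots,\rho\mathbf e_{r'}$. Fix all blocks other than $(\theta^i_s)_{i\in I}$ at boundary points of their balls, which gives an exposed set $F$. The function
$$f(X)=\tfrac12\operatorname{tr}\big((X-X^0)^\top M(X-X^0)\big)+\tfrac12\sum_i\mu_i(\rho^2-|x_i|^2)$$
has quadratic part $\frac12\operatorname{tr}(X^\top WX)$. By (7), some cost $c_0$ therefore satisfies $J_{c_0}=d_\theta(s)f(X)\ge0$ on $F$. The zeros of $f$ on $F$ are exactly the matrices $X^0+\xi z^\top$ with
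$$2\rho z_i+\xi_i|z|^2=0\qquad(i\le r').\tag{11}$$

Let $E=\operatorname{span}(\hat\xi,\mathbf e_{r'+1},\dots,\mathbf e_k)$. Define $G$ as $d_\theta(s)$ times the coordinates of the orthogonal projection of $X^\top\xi$ onto $E$. This gives $k-r'+1=\max(A-r,1)\le m$ constraints. They are strictly feasible because $X^\top\xi$ covers a neighborhood of zero.

Every solution of (11) lies in $E$. At such a solution, $G$ represents a positive multiple of $\rho\hat\xi+z$. The solutions $z=0$ and $z=-2\rho\hat\xi$ thus give oppositely directed values of $G$. The value $G=0$ would require $z=-\rho\hat\xi$, which violates (11). Lemma 3 gives a gap. Appending slack constraints and applying Lemma 1 completes the proof. □

**Remark 2.** Some lower bound on $n$ is needed in Theorem 1(c). For $N=n=2$, the bilinear part of $Q_s$ is a multiple of one form $x_1^\top H_sx_2$, and $H_s$ is invertible for almost every kernel. The sufficiency proof applies in the variables $x_1$ and $H_sx_2$. Suitable ellipsoids are therefore $m$-admissible when $A\ge m+3$.

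### E. Feasibility of the limit

*Proof of Theorem 4.* Consider a projected gradient flow of a $C^1$ function $f$ on a compact convex set, and suppose all stationary points minimize $f$. We claim that every solution defined on the whole real line consists of minimizers.

Along a solution, $df/dt$ is minus the squared norm of the projected gradient. This norm therefore tends to zero along some sequence of times tending to $-\infty$. It is lower semicontinuous, so a limit point along that sequence is stationary and minimizes $f$. Since $f$ is nonincreasing, the claim follows.

Apply Lemma 8 to $(\theta_t,\lambda_t)$ with step sizes $\beta_t$. In the limiting equation, $\lambda$ is constant and $\theta$ follows the projected gradient flow of $L(\cdot,\lambda)$. By the claim, $\theta_t-\theta(\lambda_t)\to0$, where $\theta(\lambda)$ is the unique minimizer and is continuous in $\lambda$.

By Danskin's theorem, the second recursion in (5) now has drift $\nabla D_K(\lambda_t)+o(1)$. Apply Lemma 8 with step sizes $\gamma_t$, and apply the claim to the convex function $-D_K$. Every limit point of $\lambda_t$ maximizes $D_K$ on $\Lambda$ and is thus a dual solution. Lemma 1(a) gives $\theta_t\to\theta^*$.

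Finally, every policy is within $O(\varepsilon)$ of $K_\varepsilon$, and $J_c$ and $G$ are Lipschitz on $\Theta$. For a dual solution $\lambda^*\in\Lambda$,
$$J_c(\theta^*)=D_K(\lambda^*)\le D_\Theta(\lambda^*)+C(1+m\lambda_{\max})\varepsilon.$$
Weak duality on $\Theta$ gives the stated bound. □

For additive kernels, the limit on the number of constraints can be bypassed by enlarging the action sets. Give each agent a *virtual action* that executes one of its real actions but adds $\kappa>0$ to the objective cost. The new action is dominated, so $J^*_\Theta$ is unchanged.

**Proposition 2.** *Let $P$ be additive. In the enlarged model, $L(\cdot,\lambda)$ has exactly one stationary point on $K_\varepsilon$, for every $m$, every original problem and every $\lambda$.*

*Proof.* The coordinates of $q^i_s$ at the virtual action and at its original differ by $\kappa$. Hence $q^i_s\ne0$ always, and the uniqueness argument for Theorem 2 has no exceptional set. □

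This resolves the difficulty in [1, Remark 2] for additive kernels. The extra cost acts as a regularizer, in the spirit of [5]–[7].

## VI. Examples

### A. Case 1: strict convexity creates a gap

Take two states $\{0,1\}$ and two agents with two actions each. The next state is $1$ with probability $3/4$ or $1/4$, according to agent 1's action. The kernel is additive, so $\Theta$ has no gap.

Identify each $\Theta^i$ with $[0,1]^2$ and restrict it to the disc of radius $\rho<1/2$ about the center. Then $p=d_\theta(1)$ ranges over $[\frac12-\delta,\frac12+\delta]$ for some $\delta>0$. Let $(y_0,y_1)$ be agent 2's displacement from the center, and take
$$J_c=(1-p)y_0+p(y_1-\rho),\qquad G=p-\tfrac12.$$
Minimizing over $y$ leaves $-\rho\sqrt{p^2+(1-p)^2}-\rho p$, which is decreasing and strictly concave. The constrained optimum has $p=1/2$, but every Lagrangian minimizer has $p=\frac12\pm\delta$. The minimizer jumps at $\lambda=\rho$, and the gap is
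$$\rho\Big(\sqrt{\tfrac12+2\delta^2}-\sqrt{\tfrac12}\Big)>0.$$

### B. Case 2: the number of constraints

Suppose transitions do not depend on actions, each agent has three actions, and each factor is a disc of radius $\rho$ about $u$. A block of the Lagrangian minimizer is $u-\rho\,q(\lambda)/|q(\lambda)|$, where $q(\lambda)$ is affine in $\lambda$ and takes values in a plane.

With one constraint, $q$ traces a line, which almost always misses the origin. With two constraints, $q$ vanishes at some $\lambda>0$ for an open set of costs, and there the entire disc is optimal. This is the threshold in (2).

## VII. Conclusion

Under a generic influence condition, surrogates close to the full policy set give unique Lagrangian minimizers for almost all costs exactly when transitions are additive and each agent has at least $m+2$ actions. They must be built state by state. For generic kernels with equal action counts and enough states, no surrogate avoids a duality gap. Collision kernels are an exception, for which balls work exactly when there are at least $m+r+1$ actions. Our negative results concern uniqueness and duality, and they do not describe the sample paths of the algorithm when these properties fail.

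## Appendix

We use the standard formula for the dimension of a semialgebraic set in terms of the dimensions of its fibers [20]. Null sets of additive kernels are taken within the polytope of additive kernels.

**Lemma 7.** *(a) Assumption 2 holds for almost every additive kernel. If all agents have $A$ actions, it holds for almost every kernel.*

*(b) Suppose all agents have $A$ actions and $n>(A-1)(A+N-3)$. Fix $s$. For almost every kernel and all $z^3,\dots,z^N$, every bilinear form on $T^1\times T^2$ is the bilinear part of $(z^1,z^2)\mapsto P(s,z)\cdot v$ for some $v$.*

*Proof.* We may restrict attention to kernels with positive entries.

(a) Suppose $\tau(\cdot,y)\equiv\tau_0$. The state cost $c=\mathbf 1_{s_1}-\tau_0\mathbf 1_{s_0}$ then satisfies $J_c(\cdot,y)\equiv0$. Fix a joint action $b$ of the other agents, and let $v$ be the bias when they always play $b$. Since $v=c+P_\theta v$ and $c\ne0$, the vector $v$ is not constant. Changing their action at a single state in (8) gives
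$$[P(s,y_s,a^{-i})-P(s,y_s,b)]\cdot v=0\quad\text{for all }s,\ a^{-i}.\tag{12}$$

For additive kernels, the bracketed vectors do not depend on $y$. Choose one with $a^{-i}\neq b$ at each state. These $n$ vectors can be varied independently, so they almost always span the zero-sum subspace of $\mathbb R^n$. This contradicts (12).

For general kernels, fix $y$. The rows $P(s,y_s,a^{-i})$ depend affinely on $P$ and range over all families of positive probability vectors. The rows with $a^{-i}=b$ determine $\tau_0$, and they determine $v$ up to a constant. Then (12) confines each remaining row to a proper hyperplane. The exceptional kernels for this $y$ thus have codimension at least
$$n(A^{N-1}-1)\ge n(A-1)=\dim\Theta^i.$$
Hence the semialgebraic set of exceptional pairs $(P,y)$ has dimension at most that of the space of kernels. Its fiber over almost every $P$ is finite.

(b) Put $k=A-1$. If surjectivity fails, there is a unit-norm matrix $H$ with zero row and column sums such that
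$$\sum_aH(a^1,a^2)\prod_{j\ge3}z^j(a^j)\,P(\cdot|s,a)=0.$$
For fixed $(H,z^3,\dots,z^N)$, this imposes $n-1$ independent linear conditions on $P$. These parameters range over a set of dimension $k^2-1+(N-2)k<n-1$. The exceptional kernels therefore form a null set. □

**Lemma 8.** *(Kushner and Clark [21, Sec. 5.3]) Let $X$ be a compact convex set given by finitely many $C^1$ inequalities with linearly independent active gradients, and let $f$ be a continuous vector field. Let*
$$x_{t+1}=\Gamma_X[x_t+\beta_t(f(x_t)+e_t)],$$
*where $\beta_t>0$, $\beta_t\to0$, $\sum\beta_t=\infty$, and $e_t$ is bounded and satisfies (6). Then through every limit point of $(x_t)$ passes a solution, defined on the whole real line, of $\dot x=\Pi_xf(x)$. Here $\Pi_x$ is the projection onto the tangent cone of $X$ at $x$.*
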